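# Shared Probes: Approximate Sliding-Window Inference for Euclidean-Nonexpansive RNNs at a Cost Independent of the Window Length

Claude

*Autonomous unpublished manuscript*

## Abstract

Restarting an RNN on every sliding window of length $T$ costs $T$ cell evaluations per time step. Shallow RNNs lower this cost by training a different model. We ask how far it can be lowered when the model must be kept. Truncation answers the question for contractive cells. We treat cells that are only nonexpansive, such as tanh cells with orthogonal weights, which need not forget their past. Suppose the cell is nonexpansive in the Euclidean norm and its states lie in the unit ball of $\mathbb R^n$. We give a deterministic algorithm that computes the final state of every window of every stream to accuracy $\epsilon$, using $C_n\epsilon^{-14n^2}$ evaluations per step for every $T$. Its amortized cost in real arithmetic obeys the same bound. We also prove lower bounds for deterministic black-box algorithms and small constant $\epsilon$. They need $\Omega(T)$ evaluations per step once the Lipschitz constant reaches $T^{8/T}=1+O(\log T/T)$, or the dimension reaches $\log_2T$. They need $\Omega(\log T)$ evaluations, already in the plane, if $\ell_1$ or $\ell_\infty$ replaces the Euclidean norm.

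## 1 Introduction

A keyword spotter or gesture recognizer is trained on clips of length $T$ and then run on an endless stream. To reproduce its training conditions, one restarts it on each sliding window. Consecutive windows share almost all their inputs. They do not share hidden states, however, so the direct implementation advances $T$ copies of the network at each step.

Dennis et al. [5] asked whether a time step can be processed in $o(T)$ operations. Their Shallow RNN (ShaRNN) cuts the stream into bricks and reuses brick summaries across windows. This costs $O(\sqrt T)$ per step with two layers and $O(\log T)$ with many layers, but it computes a different function from the original RNN. We ask the question for the original: *given an RNN, how much work per step is needed to approximate its own output on all windows?*

Suppose the cell is $\lambda$-Lipschitz in the hidden state. For $\lambda<1$, only the last $O(\log(1/\epsilon)/(1-\lambda))$ inputs matter [10]. This bound says nothing at $\lambda=1$, the regime of orthogonal and unitary networks designed for long memory [1]. There the first input of a window can affect the output as much as the last, and an error made in sharing work between windows need not decay.

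**Shared probes.** We follow a bounded number of trajectories, called probes, and represent each window's state as a convex combination of nearby probes. Probes are periodically discarded, and the windows that use them are moved to new ones. Each move risks some error. We show that the total error of a window can be charged to the decrease of its distances to a few long-lived probes. These distances are bounded, so the total does not depend on $T$.

**Limits.** The charging argument uses the inner product, and no argument valid in all norms can replace it. In the $\ell_1$ plane, cells built from a softplus unit force a cost of $\Omega(\log T)$. In the Euclidean setting, the worst-case cost is bounded exactly when $\lambda^T$ is bounded. This last statement is for $\lambda\ge1$, fixed dimension and fixed small $\epsilon$.

Our results, for cells with states in the unit ball, are the following.

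- Euclidean-nonexpansive cells need only $O_n(\epsilon^{-14n^2})$ evaluations per step, on arbitrary streams and with no smoothness assumption (Claim 1).
- For $\lambda\ge1$ and $\epsilon\le1/384$, the deterministic black-box cost is $O_n((\lambda^{2T}/\epsilon)^{14n^2})$ and $\Omega(\min\{T,(\lambda^{\lfloor T/4\rfloor}/(384\epsilon))^n\})$ (Claims 2 and 8).
- Nonexpansive cells in any norm need at most $2(1+2\epsilon^{-1}\log_2T)^n$ evaluations per step. In $\ell_1$ and $\ell_\infty$, with $n\ge2$ and $\epsilon<1/768$, deterministic black-box algorithms need $\Omega(\log T)$ (Claims 3 and 9).

These are results about complexity. Our constants are too large for the hidden sizes and window lengths used on microcontrollers, and we report no experiments.

## 2 Related Work

**Recurrent nets (inference time).** The closest works are [5] and [10]. Claim 3 of [5] bounds the distance between an RNN and a ShaRNN by a quantity linear in $T$, under assumptions on higher derivatives of the cell. Miller and Hardt [10] obtain an error independent of $T$, under strict contraction. We need neither hypothesis. The cost of resetting states in deployed wakeword models is discussed in [7]. Work on parallelizing RNNs, such as [9], concerns the depth needed for one trajectory, whereas we study the total work for all windows.

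**Sliding-window aggregation.** Products over a window in a monoid can be maintained with a constant number of monoid operations per step [11]. This covers cells whose transition maps have short descriptions closed under composition, such as affine or Möbius maps [6]. General nonexpansive maps have no such description. Rounding states to a grid introduces an error at each of the $T$ steps, so the direct analysis requires spacing $\epsilon/T$. Our list of blocks, merged with their neighbours, borrows from exponential and smooth histograms [4, 2].

**Nonexpansive maps.** Identity (2) below is the classical computation behind Zarantonello's inequality [13]. The idea of charging local motion to distances from fixed points was suggested by the bounded length of self-contracted curves [8]. Our greedy simplex is QR factorization with column pivoting [3], and our lower bounds use the standard fooling-function method [12].

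## 3 Problem Formulation and Proposed Method

Let $B$ be the closed unit ball of $\mathbb R^n$. The norm is Euclidean unless stated otherwise. A cell $\mathcal R$ and a stream $x_1,x_2,\dots$ define maps $f_t=\mathcal R(\cdot,x_t)$. We assume that each $f_t$ maps $\mathbb R^n$ into $B$ and is $\lambda$-Lipschitz. The cell is *nonexpansive* if $\lambda=1$.

A cell defined only on $B$ can be extended by first projecting onto $B$. The cell $\tanh(Uh+Wx+b)$ with $\|U\|\le1$ is nonexpansive, and fits the setting after its state is divided by $\sqrt n$.

Fix $h_0\in B$. For $s\ge0$, *run $s$* is the trajectory
$$p_s(s)=h_0,\qquad p_s(t)=f_t(p_s(t-1))\quad(t>s).$$
An algorithm is *$\epsilon$-accurate* if at every time $t\ge T$ it outputs a point within $\epsilon$ of $p_{t-T}(t)$. It accesses the cell only through *evaluations* $f_t(h)$ at points of its choice. Other work is counted in exact real arithmetic, including square roots and rounding to integers.

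### 3.1 Shared Probes

A *probe* is a stored point that is replaced by its image under $f_t$ at each step. The estimate $\hat p$ of a run is a convex combination of at most $n+1$ probes. Its weights change only when the run is *placed* on new probes, so a run needs no work between placements.

Let $\theta=c_n\epsilon^2$, where $c_n>0$ is a sufficiently small constant. For a dimension $j\in\{0,\dots,n\}$, put
$$\tau=\theta^j,\qquad \eta=\theta\tau,\qquad \sigma=\theta\tau^2,\qquad\text{so that}\qquad \eta^2=\theta\sigma.$$
The value of $j$ will be clear from context. Also put $\kappa=1/(n2^n)$.

**Levels.** Given a finite nonempty set $S$, choose $a_0\in S$. For $i=1,\dots,n$, let $a_i$ be a point of $S$ farthest from the affine hull of $a_0,\dots,a_{i-1}$, and let $d_i$ be that distance. We call these the *greedy points* of $S$. The *level* $\ell(S)$ is the largest $j$ with $d_j\ge\theta^j$, or $0$ if there is none.

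**Charts.** A *$j$-chart* has a *frame* of probes $u_0,\dots,u_j$. Their current positions define the matrix $E=[u_1-u_0,\dots,u_j-u_0]$ and the coordinates
$$\pi(y)=E^\top(y-u_0)\in\mathbb R^j.$$
The *sites* of the chart are the points of $(\sigma/\sqrt n)\mathbb Z^j$. Every point of $\mathbb R^j$ is within $\sigma/2$ of a site.

Fix $q_0,\dots,q_j\in\mathbb R^j$, depending only on $j$ and $n$, with the following property.

> (Q) If $\|y_i-q_i\|\le2$ for all $i$ and $\|y\|\le3$, then $y_0,\dots,y_j$ form a simplex in which all barycentric coordinates of $y$ are at least $1/(2n+2)$.

By continuity, a large enough regular simplex centred at the origin has this property. Each site $m$ holds at most one *stencil*, consisting of probes $z_0,\dots,z_j$. The stencil is *intact* if
$$\|\pi(z_i)-m-\sigma q_i\|\le\sigma\quad\text{for all }i.$$
For $j=0$ there is one site, its stencil is a single probe, and all conditions on $E$ and $\pi$ are vacuous.

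**Blocks.** Runs are grouped into *blocks* of consecutive start times, numbered from oldest to youngest. A block owns a probe that follows its first run exactly, a set of probes called its *cover*, and a list of charts.

At time $t$ we advance all probes and append a new block for run $t$. It has a probe at $h_0$, no charts, and a $\theta^{n+1}$-net of $B$ as its cover. If there are now $2n+3$ blocks, we merge two of them as follows.

1. Let $S_r$ be the set of positions of all probes in blocks $1,\dots,r$. There are $n+2$ odd indices and only $n+1$ levels, so some even $r$ satisfies $\ell(S_{r+1})\le\ell(S_{r-1})$. Put $j=\ell(S_{r-1})$. Let $L$ be the affine hull of the first $j+1$ greedy points of $S_{r+1}$, and let $\Pi$ be the orthogonal projection onto $L$.

2. Choose the newest $j$-chart of block $r$, if one exists and its least singular value satisfies $s_{\min}(E)\ge\kappa\tau/2$. Otherwise add a new $j$-chart to block $r$ and choose it. Its frame is a copy of the first $j+1$ greedy points of $S_{r-1}$.

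3. Evict all runs of block $r+1$, and all runs that use a non-intact stencil of the chosen chart. Record their estimates. Delete the non-intact stencils of the chosen chart.

4. Place each evicted run, with recorded estimate $\hat p$, in the chosen chart:
   - If it came from a site $m$ of this chart and $\|\pi(\hat p)-m\|\le2\sigma$, keep that site. Otherwise let $m$ be a site nearest to $\pi(\hat p)$.
   - If $m$ has no stencil, create one with $z_i\in L$ and $\pi(z_i)=m+\sigma q_i$.
   - Give the run the weights $w_i$ with $\sum_iw_i=1$ and $\sum_iw_i\Pi z_i=\Pi\hat p$. Its new estimate is $\sum_iw_iz_i$.

5. Replace the cover of block $r$ by that of block $r+1$. Delete block $r+1$ and renumber.

Finally, we output the estimate of run $t-T$ and discard that run's record. Discarding a record does not remove any probe.

**Claim 1.** *Let the cell be nonexpansive and let $0<\epsilon\le1$. On every stream, the algorithm is $\epsilon$-accurate and makes at most $K=C_n\epsilon^{-14n^2}$ evaluations in each step, where $C_n$ depends only on $n$. It uses $O_n(K)$ amortized arithmetic operations per step and $O_n(K+T)$ words of memory. The same holds if each run has its own initial state in $B$.*

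The proof is in Appendix A. Memory linear in $T$ is unavoidable when measured in bits. Take $n=1$, $h_0=1$ and $f_t(h)=x_th$ on $[-1,1]$, with $x_t=\pm1$. For $\epsilon<1$, appending $T$ ones and watching the outputs reveals the signs in the previous window.

### 3.2 Expanding Cells

A change of scale removes expansion over a bounded time interval.

**Claim 2.** *For $\lambda\ge1$ and $0<\epsilon\le1$, there is a deterministic $\epsilon$-accurate algorithm for $\lambda$-Lipschitz cells that makes $O_n((\lambda^{2T}/\epsilon)^{14n^2})$ evaluations per step.*

Thus the cost is still independent of $T$ when $\lambda=1+O(1/T)$.

### 3.3 Other Norms

Without an inner product, the standard union-by-size rule gives a polylogarithmic bound.

**Claim 3.** *Let $T\ge2$. If the cell is nonexpansive in an arbitrary norm and maps into its unit ball, there is a deterministic $\epsilon$-accurate algorithm that makes at most $2(1+2\epsilon^{-1}\log_2T)^n$ evaluations per step.*

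Both claims are proved in Appendix A.

## 4 Analysis

In this section and the proofs of Claims 1 and 4–7, implicit constants depend only on $n$, and $\theta$ is small enough in terms of $n$. We first check that a merge is well defined and changes squared errors very little.

**Claim 4.** *At every merge, let $P$ be the orthogonal projection onto the direction space of $L$.*

*(a) $L$ has dimension $j$. Every point of $S_{r+1}$ is within $\eta$ of $L$, and the true state of every evicted run is within $2\eta$ of $L$.*

*(b) $s_{\min}(PE)\ge\kappa\tau/4$, and $\pi$ maps $L$ bijectively onto $\mathbb R^j$.*

*(c) The weights in step 4 exist and are at least $1/(2n+2)$.*

*(d) A placement changes the squared distance from the estimate to the true state, and to each frame point, by at most $9\eta^2$. It changes $\pi(\hat p)$ by $O(\eta^2)$.*

A *stint* of a run lasts from a placement until just before the next placement, or until the present. A *stay* is a maximal sequence of its stints in one chart.

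Consider one stint. Let $F$ be the composition of the maps applied during it, and let $z_i,u_a$ be the positions of the stencil and frame at its start. Define the nonnegative quantities
$$D(y,y')=\|y-y'\|^2-\|Fy-Fy'\|^2,\qquad g_i=\sum_aD(z_i,u_a),$$
$$V=\tfrac12\sum_{i,k}w_iw_kD(z_i,z_k),\qquad G=\sum_iw_ig_i,\qquad H=\sum_{a<b}D(u_a,u_b).$$
Here $V$ is the variance lost by the stencil, $G$ measures its approach to the frame, and $H$ measures the shrinking of the frame. For any point $y$,
$$\sum_iw_i\|y-z_i\|^2=\Big\|y-\sum_iw_iz_i\Big\|^2+\tfrac12\sum_{i,k}w_iw_k\|z_i-z_k\|^2. \tag{1}$$
Applying (1) at both ends of the stint and subtracting gives
$$\|Fy-\hat p_{\rm end}\|^2=\|y-\hat p_{\rm start}\|^2+V-\sum_iw_iD(z_i,y). \tag{2}$$
Taking $y$ to be the true state shows that the squared error grows by at most $V$. The next claim says that a small stencil cannot lose variance without a much larger decrease in distances involving the frame.

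**Claim 5.** *In every stint, $V\le O(\theta)(G+H)+8\eta^2$. Over the stint, each coordinate of $\pi(z_i)$ changes by at most $(g_i+H)/2$.*

The frame is fixed throughout a stay, so $G$ and $H$ nearly telescope. They also bound the number of placements.

**Claim 6.** *Every stay has $O(1/\sigma)$ stints. During a stay, the run's squared error increases by $O(\theta)$, including the effect of its placements.*

A run begins a new stay only when its block is absorbed, which happens at most $2n+2$ times. It remains to show that charts do not accumulate. This is why frames are drawn from blocks strictly older than the two being merged.

**Claim 7.** *At all times there are $O(\theta^{-4n^2-3n})$ probes.*

Appendix A proves Claims 4–7.

## 5 Lower Bounds

The lower bounds apply to deterministic algorithms that must be $\epsilon$-accurate for every cell in the stated class. The algorithm may see the whole stream in advance and use unlimited time and memory. We take $h_0=0$ and streams of distinct symbols, so that the maps $f_t$ can be chosen independently.

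**Claim 8.** *Let $\lambda\ge1$, $T\ge4$ and $0<\epsilon\le1/384$. Every $\epsilon$-accurate algorithm for Euclidean $\lambda$-Lipschitz cells makes, on some cell and some stream of length $2T$, an average of*
$$\Omega\Big(\min\Big\{T,\ \Big(\frac{\lambda^{\lfloor T/4\rfloor}}{384\,\epsilon}\Big)^{n}\Big\}\Big)$$
*evaluations per step. The implicit constant is absolute.*

Hence restarting on every window is optimal up to a constant factor if $\lambda\ge T^{8/T}$. The same is true for $\lambda=1$ if $n\ge\log_2T$ and $\epsilon\le1/768$. In particular, the bound in Claim 1 must be at least exponential in $n$. We do not know where the true exponent of $1/\epsilon$ lies between $n$ and $14n^2$.

**Claim 9.** *Let $n\ge2$, $T\ge16$ and $\epsilon<1/768$, and equip $\mathbb R^n$ with the $\ell_1$ or $\ell_\infty$ norm. Every $\epsilon$-accurate algorithm for nonexpansive cells with values in the unit ball makes, on some cell and some stream of length $3T$, an average of $\Omega(\log T)$ evaluations per step.*

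Together with Claim 3, this shows that for fixed $n\ge2$ and small fixed $\epsilon$ the cost in these two norms is $(\log T)^{\Theta(1)}$. In the Euclidean norm it is $\Theta(1)$. Both lower bounds are proved in Appendix B.

## References

[1] M. Arjovsky, A. Shah, and Y. Bengio. Unitary evolution recurrent neural networks. In *ICML*, 2016.

[2] V. Braverman and R. Ostrovsky. Smooth histograms for sliding windows. In *FOCS*, 2007.

[3] P. Businger and G. H. Golub. Linear least squares solutions by Householder transformations. *Numerische Mathematik*, 7, 1965.

[4] M. Datar, A. Gionis, P. Indyk, and R. Motwani. Maintaining stream statistics over sliding windows. *SIAM Journal on Computing*, 31, 2002.

[5] D. K. Dennis, D. A. E. Acar, V. Mandikal, V. S. Sadasivan, H. V. Simhadri, V. Saligrama, and P. Jain. Shallow RNNs: A method for accurate time-series classification on tiny devices. In *NeurIPS*, 2019.

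[6] M. Farsang, R. Hasani, D. Rus, and R. Grosu. Riccati state space models: Non-iterative parallelization for nonlinear sequence modeling. arXiv:2609.35441, 2026.

[7] M. O. Khursheed et al. Tiny-CRNN: Streaming wakeword detection in a low footprint setting. arXiv:2109.14725, 2021.

[8] P. Manselli and C. Pucci. Maximum length of steepest descent curves for quasi-convex functions. *Geometriae Dedicata*, 38, 1991.

[9] W. Merrill, H. Jiang, Y. Li, A. Lin, and A. Sabharwal. Why are linear RNNs more parallelizable? arXiv:2603.03612, 2026.

[10] J. Miller and M. Hardt. Stable recurrent models. In *ICLR*, 2019. arXiv:1805.10369.

[11] K. Tangwongsan, M. Hirzel, and S. Schneider. Low-latency sliding-window aggregation in worst-case constant time. In *DEBS*, 2017.

[12] J. F. Traub, G. W. Wasilkowski, and H. Woźniakowski. *Information-Based Complexity*. Academic Press, 1988.

[13] E. H. Zarantonello. Projections on convex sets in Hilbert space and spectral theory. In *Contributions to Nonlinear Functional Analysis*. Academic Press, 1971.

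## A Proofs

**Proof of Claim 1.** A run's estimate is exact until its first placement. The index of its block starts at no more than $2n+3$, never increases, and decreases whenever the run begins a stay. So the run has at most $2n+2$ stays. By Claim 6 its squared error is always $O(\theta)$, which is at most $\epsilon^2$ for small enough $c_n$.

Each step makes one evaluation per probe. Claim 7 and $4n^2+3n\le7n^2$ give the bound $K$.

Computing greedy points, testing stencils and creating a block or chart take $O(K)$ operations per step. Store each chart's sites in an array and each stencil's runs in a linked list. A placement then takes $O(1)$ operations. By Claim 6, each run is placed $O(\theta^{-2n-1})=O(K)$ times in total, and one run starts per step. This gives the amortized bound. Each live run stores $O(1)$ words.

The proofs of Claims 4–7 use only that initial states lie in $B$, which gives the last assertion. ∎

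**Proof of Claim 2.** Split the runs into batches of $T$ consecutive start times, and treat each batch separately. At most two batches are active in any step.

Renumber time so that a batch starts at times $0,\dots,T-1$. The maps $\tilde f_t(y)=\lambda^{-t}f_t(\lambda^{t-1}y)$ are nonexpansive and take values in $B$. Their trajectory from $\lambda^{-s}h_0$ at time $s$ is $\lambda^{-t}p_s(t)$. Apply Claim 1 with accuracy $\epsilon\lambda^{-2T}$, and multiply the output at time $t<2T$ by $\lambda^t$. ∎

**Proof of Claim 3.** Use the same batches and put $\delta=\epsilon/\log_2T$. Within a batch, keep groups of runs with one probe per group. Each new run forms its own group. Whenever two probes are within $\delta$, merge their groups and keep the probe of the larger group, breaking ties arbitrarily.

A run changes probes only when its group at least doubles, hence at most $\log_2T$ times. Each change adds at most $\delta$ to its error, and the maps $f_t$ do not increase the error. The surviving probes are $\delta$-separated in the unit ball. By comparing volumes, there are at most $(1+2/\delta)^n$ of them per batch. ∎

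**Proof of Claim 4.** At the start of a merge, every probe has either just been advanced or belongs to the new block. Hence all probes lie in $B$. By induction on merges and part (c), all estimates are convex combinations of probes and also lie in $B$.

We first bound the conditioning of the greedy simplex. The greedy distances satisfy $d_1\ge d_2\ge\cdots$. If $d_j>0$, Gram–Schmidt gives
$$[a_1-a_0,\dots,a_j-a_0]=Q\,\mathrm{diag}(d_1,\dots,d_j)\,M,$$
where $Q$ has orthonormal columns and $M$ is unit upper triangular. The greedy choice gives $|M_{ik}|\le1$. Back substitution bounds the entries of $M^{-1}$ by $2^n$, so $\|M^{-1}\|\le1/\kappa$. Therefore a newly created frame satisfies
$$s_{\min}(E)\ge\kappa\tau. \tag{3}$$

(a) The set $S_{r+1}$ contains $S_{r-1}$, whose affine dimension is at least $j$. So $\dim L=j$. Since $\ell(S_{r+1})\le j$, either $j=n$ or the greedy distance $d_{j+1}$ of $S_{r+1}$ is less than $\theta^{j+1}=\eta$. In both cases $S_{r+1}$ is within $\eta$ of $L$.

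The cover of block $r+1$ was created no earlier than the start of any run in blocks $r$ and $r+1$. At that time it was a $\theta^{n+1}$-net of $B$, and the true states of these runs lay in $B$. By nonexpansiveness, each true state is still within $\theta^{n+1}\le\eta$ of the cover. It is therefore within $2\eta$ of $L$.

(b) The frame lies in $S_{r+1}$. So each column of $(I-P)E$ has norm at most $2\eta$, and
$$\|(I-P)E\|\le2\sqrt n\,\eta. \tag{4}$$
By step 2 and (3), $s_{\min}(PE)\ge\kappa\tau/2-2\sqrt n\,\theta\tau\ge\kappa\tau/4$. The columns of $PE$ thus form a basis of the direction space of $L$. On that space the linear part of $\pi$ is $(PE)^\top$, which is bijective.

(c) If $y$ is within $\eta$ of $L$, then (4) gives
$$\|\pi(y)-\pi(\Pi y)\|\le2\sqrt n\,\eta^2\le\sigma.$$
This applies to $\hat p$, which lies in the convex hull of $S_{r+1}$. It also applies to each $z_i$, which lies in $S_{r+1}$ or was just created in $L$.

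The stencil is intact, so $\pi(\Pi z_i)$ is within $2\sigma$ of $m+\sigma q_i$. Also $\pi(\Pi\hat p)$ is within $3\sigma$ of $m$. Property (Q) gives weights of at least $1/(2n+2)$ with $\sum_iw_i\pi(\Pi z_i)=\pi(\Pi\hat p)$. Since $\pi$ is affine and injective on $L$, these weights satisfy $\sum_iw_i\Pi z_i=\Pi\hat p$.

(d) The old and new estimates have the same projection onto $L$, and both are within $\eta$ of $L$. Let $y$ be within $2\eta$ of $L$. Its squared distances to the two estimates have equal tangential parts, and both normal parts lie in $[0,9\eta^2]$. This proves the first assertion. The difference of the estimates is normal to $L$ and has length at most $2\eta$, so (4) proves the second. ∎

**Proof of Claim 5.** We use the polarization identity
$$2\langle y-y',u-u'\rangle=\|y-u'\|^2+\|y'-u\|^2-\|y-u\|^2-\|y'-u'\|^2.$$
Apply it at both ends of the stint and subtract. In absolute value, this shows that:

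- each coordinate of $\pi(z_i)$ changes by at most $(g_i+H)/2$;
- each coordinate of $E^\top(z_i-z_k)$ changes by at most $(g_i+g_k)/2$;
- each entry of $E^\top E$ changes by at most $H$.

The first item is the second assertion of the claim.

Fix $i,k$, and let $v=z_i-z_k$ at the start of the stint. By Claim 4(b), there is a unique $c\in\mathbb R^j$ with $Pv=PEc$. By the proof of Claim 4(c),
$$\|(PE)^\top(PE)c\|=\|\pi(\Pi z_i)-\pi(\Pi z_k)\|=O(\sigma).$$
Hence $\|c\|_1=O(\sigma/\tau^2)=O(\theta)$, and in particular $\|c\|_1\le1$. The remainder $v-Ec$ is normal to $L$, so
$$\|v-Ec\|\le2\eta+2\eta\|c\|_1\le4\eta.$$

Let $v'$ and $E'$ be the values of $v$ and $E$ at the end of the stint. Expanding $\|v-Ec\|^2\le16\eta^2$ and $\|v'-E'c\|^2\ge0$ gives
$$\|v\|^2\le2\langle v,Ec\rangle-\|Ec\|^2+16\eta^2,\qquad \|v'\|^2\ge2\langle v',E'c\rangle-\|E'c\|^2.$$
Subtracting, and using the last two items above,
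$$\begin{aligned}
D(z_i,z_k)&\le2c^\top(E^\top v-E'^\top v')-c^\top(E^\top E-E'^\top E')c+16\eta^2\\
&\le\|c\|_1(g_i+g_k)+\|c\|_1^2H+16\eta^2.
\end{aligned}$$
Multiply by $w_iw_k/2$ and sum over $i,k$. ∎

**Proof of Claim 6.** Consider a stay up to any given time, and suppose it has $N$ stints so far. Write $\bar V,\bar G,\bar H$ for the sums of $V,G,H$ over these stints.

*The total decrease of distances.* The frame consists of the same probes throughout the stay. So $\bar H$ telescopes and is $O(1)$.

Let $\Psi=\sum_a\|\hat p-u_a\|^2$. Just before the first placement of the stay, $\Psi\le4(j+1)$. Each placement increases $\Psi$ by at most $9(j+1)\eta^2$. By (2) with $y=u_a$, each stint changes it by $(j+1)V-G$. Since $\Psi\ge0$,
$$\bar G\le(j+1)(4+9\eta^2N+\bar V).$$
Claim 5 gives $\bar V\le O(\theta)(\bar G+\bar H)+8\eta^2N$. For small $\theta$, these inequalities imply
$$\bar G+\bar H=O(1+\eta^2N),\qquad \bar V=O(\theta+\eta^2N). \tag{5}$$

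*The number of stints.* Call a maximal sequence of consecutive stints at one site a *visit*. Just before a visit begins, $\pi(\hat p)$ is within $\sigma/2$ of the site. If another visit follows in the same stay, then $\pi(\hat p)$ is more than $2\sigma$ from that site when the visit ends. So $\pi(\hat p)$ moves by more than $\sigma$ over every visit except possibly the last.

Since $\pi(\hat p)=\sum_iw_i\pi(z_i)$, Claim 5 bounds its displacement over a stint by $O(G+H)$. Its displacement at a placement is $O(\eta^2)$. By (5), the number of visits is $O((1+\eta^2N)/\sigma)$.

Now consider a stint that is neither the first of its visit nor the last of the stay. The previous stencil at its site was deleted in the merge that began this stint. Its own stencil was therefore created in that merge, with $\pi(z_i)=m+\sigma q_i$ exactly. The stint ends because this stencil is no longer intact. So some $\pi(z_i)$ has moved by more than $\sigma$, and Claim 5 gives $g_i+H=\Omega(\sigma)$. As $w_i\ge1/(2n+2)$, it follows that $G+H=\Omega(\sigma)$. By (5), the number of such stints is also $O((1+\eta^2N)/\sigma)$.

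Using $\eta^2=\theta\sigma$, we conclude that $N=O(1/\sigma+\theta N)$. For small $\theta$, this gives $N=O(1/\sigma)$ and $\eta^2N=O(\theta)$.

*The error.* By (2), Claim 4(d) and (5), the squared error increases by at most $\bar V+9\eta^2N=O(\theta)$. ∎

**Proof of Claim 7.** A cover has $O(\theta^{-n(n+1)})$ probes. At a merge, each coordinate of $\pi(\hat p)$ lies in $[-4,4]$. A $j$-chart therefore uses $O(\sigma^{-j})=O(\theta^{-n(2n+1)})$ sites, each with at most $n+1$ probes. It remains to count charts.

Divide the life of a block into periods during which its index is constant. There are at most $2n+3$ periods. During a period with index $r$, no merge involves blocks $1,\dots,r-1$. So $S_{r-1}$ consists of the same probes throughout the period.

A block creates at most one $0$-chart. Fix $j\ge1$ and a period in which a $j$-chart is created. At the first such creation, choose a maximal $\zeta$-separated subset $A$ of the probes in $S_{r-1}$, where $\zeta=\kappa\tau/(16\sqrt n)$. Then $|A|=O(\tau^{-n})$. Assign to each probe of $S_{r-1}$ a representative in $A$ within distance $\zeta$. By nonexpansiveness, it remains within $\zeta$ of this representative.

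Suppose consecutive $j$-charts are created at times $t<t'$ in the period. Let $E$ be the matrix of the earlier chart. Let $\tilde E$ be the matrix formed from the representatives of the probes that its frame copies. Throughout $[t,t']$,
$$\|E-\tilde E\|\le2\sqrt n\,\zeta=\kappa\tau/8.$$
By (3), $s_{\min}(\tilde E)\ge7\kappa\tau/8$ at time $t$. The earlier chart failed the test in step 2 at time $t'$, so then $s_{\min}(\tilde E)<5\kappa\tau/8$.

The least eigenvalue of $\tilde E^\top\tilde E$ has thus dropped by $\Omega(\tau^2)$, and some entry has changed by $\Omega(\tau^2)$. By polarization, some squared distance between probes of $A$ has dropped by $\Omega(\tau^2)$ during $[t,t']$.

All these squared distances are nonincreasing, and their initial sum is at most $2|A|^2$. Hence the period creates $O(|A|^2/\tau^2)=O(\theta^{-n(2n+2)})$ charts of dimension $j$. There are $O(1)$ blocks, periods per block and values of $j$. Multiplying by the size of a chart gives $O(\theta^{-4n^2-3n})$. ∎

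## B Proofs of the Lower Bounds

In both proofs we run the algorithm on a base cell. If it makes few evaluations, we build a second cell that agrees with all of them but changes the final state of some window by more than $2\epsilon$. The algorithm gives the same output for both cells, so it is not $\epsilon$-accurate.

**Proof of Claim 8.** Put
$$m=\lfloor T/4\rfloor,\qquad \rho=48\epsilon/\lambda^m\le1/8,\qquad \gamma=1/(4m),\qquad k=\min\{m,\lfloor(8\rho)^{-n}\rfloor\}.$$
By comparing volumes, the ball of radius $1/2$ contains points $b_0,\dots,b_{k-1}$ at mutual distances at least $4\rho$. Set $b_k=\dots=b_m=0$ and $y_s(t)=(1-\gamma)^{t-m}b_s$.

The base cell applies the following maps, each followed by projection onto $B$. Here $e_1$ is the first coordinate vector.

| Steps | Map |
|---|---|
| $1\le t\le m$ | $h\mapsto h+b_{t-1}-b_t$ |
| $m<t\le2m$ | $h\mapsto(1-\gamma)h$ |
| $t=2m+1$ | $h\mapsto\min_{s<k}\lVert h-y_s(2m)\rVert\,e_1$ |
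| $2m+1<t\le3m+1$ | $h\mapsto\lambda h$ |
| $t>3m+1$ | $h\mapsto h$ |

All these maps are $\lambda$-Lipschitz. For $s<k$, run $s$ is at $y_s(t)$ when $m\le t\le2m$, and at $0$ afterwards. Its window ends between times $3m+1$ and $2T$. For $m\le t\le2m$, the points $y_s(t)$ are at mutual distances at least $3\rho$.

Suppose the algorithm makes fewer than $km/2$ evaluations. Call a step $t\in(m,2m]$ *free for $s$* if $f_t$ was never evaluated in the open ball of radius $\rho$ around $y_s(t-1)$. For fixed $t$ these balls are disjoint, so some $s<k$ has at least $m/2$ free steps. At those steps, use instead
$$h\mapsto(1-\gamma)h+\gamma\,\big(\rho-\|h-y_s(t-1)\|\big)_+\,e_1,$$
again followed by projection. This map is nonexpansive and agrees with every evaluation made.

Run $s$ is now at $y_s(t)+\delta_te_1$, with $\delta_m=0$. At free steps $\delta_t=(1-2\gamma)\delta_{t-1}+\gamma\rho$, and at the other steps $\delta_t=(1-\gamma)\delta_{t-1}$. By induction, $0\le\delta_t\le m\gamma\rho=\rho/4$, so the projection does not affect this run. Moreover,
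$$\delta_{2m}\ge\frac m2\,\gamma\rho\,(1-2\gamma)^m\ge\frac{\rho}{16}.$$
Step $2m+1$ sends the run to $\delta_{2m}e_1$. Its final state therefore has norm $\min\{1,\lambda^m\delta_{2m}\}\ge3\epsilon$, whereas it was $0$ for the base cell.

So at least $km/2$ evaluations are needed. Since $m\ge T/8$, the average over $2T$ steps is at least $k/32$. Substituting the value of $k$ proves the claim. ∎

**Proof of Claim 9.** The $\ell_1$ and $\ell_\infty$ planes are linearly isometric. In both norms, projection onto the first two coordinates is nonexpansive. It therefore suffices to treat the $\ell_1$ plane.

Put $\Lambda=2\ln(T+1)$ and $\varphi(a)=\Lambda^{-1}\ln(1+e^{\Lambda a})$. Consider cells of the form
$$f_t(a,y)=\mathrm{clip}\big(\varphi(a),\ y+\psi_t(a)\big),$$
where both coordinates are clipped to $[0,1/2]$. These maps take values in the unit ball.

Write $u=e^{\Lambda a}$. Then $\varphi$ increases $u$ by one, and $\varphi'(a)=u/(1+u)$. So $f_t$ is nonexpansive in $\ell_1$ whenever $\psi_t$ is Lipschitz with
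$$|\psi_t'(a)|\le\frac1{1+u}\quad\text{almost everywhere}. \tag{6}$$
For $1\le k\le T$, the $k$-th step of every run is applied at $u=k$, whatever the functions $\psi_t$ are. The base cell has $\psi_t=0$, and all its runs have $y=0$.

Let $J=\lfloor\log_2T\rfloor-1$. For $T<t\le2T$ and $1\le i\le J$, call $(t,i)$ *free* if $f_t$ was never evaluated at a point with $2^i<u<2^{i+1}$. Suppose the algorithm makes fewer than $JT/2$ evaluations. Then more than $JT/2$ pairs are free. For each free pair, set
$$\psi_t(a)=\frac{\min\{u-2^i,\ 2^{i+1}-u\}}{6\Lambda\,4^i}\qquad(2^i<u<2^{i+1}),$$
and leave $\psi_t=0$ elsewhere. This agrees with every evaluation made. It also satisfies (6), because on this interval
$$|\psi_t'(a)|=\frac{u}{6\cdot4^i}\le\frac1{3\cdot2^i}\le\frac1{1+u}.$$

At each time $t\in(T,2T]$ and for each integer $1\le k\le T$, exactly one run takes its $k$-th step. Summing over the integers in $(2^i,2^{i+1})$, a free pair contributes
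$$\frac{4^i/4}{6\Lambda\,4^i}=\frac1{24\Lambda}$$
to the total of the increments of $y$, before clipping.

These increments are nonnegative. They are shared among fewer than $2T$ runs, whose windows all end by time $3T$. Some run therefore receives a total of at least $J/(96\Lambda)$. For $T\ge16$ we have $J\ge\frac12\log_2T$ and $\Lambda\le2\log_2T$. So this run ends with $y\ge1/384>2\epsilon$.

Hence at least $JT/2$ evaluations are needed, an average of $J/6=\Omega(\log T)$ per step. ∎
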